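\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\title[Stabilization without learning]{Stabilization without learning: one proportional boundary gain for all reaction coefficients of Gevrey order below two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study boundary stabilization of a one-dimensional heat equation with known constant diffusivity and an unknown reaction coefficient that varies in space and time. Backstepping computes a gain kernel from this coefficient, and neural operators have been proposed to learn that computation. We show that stabilization requires neither, provided the coefficient is continuous in space and uniformly Gevrey of order $\alpha<2$ in time. There is one smooth scalar function $g$ such that the memoryless law $U(t)=g(t)v(0,t)$ makes every such plant decay faster than any exponential. It works for every size of the coefficient, every nonnegative Robin parameter, and every nonzero actuator gain of either sign. Given bounds on these data, one gain achieves any contraction factor in any prescribed time. Without bounds, one gain drives all these plants to zero at a prescribed time, if an arbitrarily thin preassigned set of times is disregarded. This exception cannot be removed: whatever $g$ is, exact prescribed-time convergence fails for almost every actuator gain. The stabilization results are existence theorems, with no explicit bound on $g$ or on the transient.
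\end{abstract}

\maketitle

\section{Introduction}

Backstepping stabilizes a reaction-diffusion equation through a Volterra change of variables whose kernel is computed from the reaction coefficient $\lambda$. When $\lambda$ depends on time, the kernel equation contains a time derivative, and it is solved under analytic or Gevrey assumptions \cite{Colton,SK05,VTC,MK}. Letting the target damping grow gives convergence in a prescribed time \cite{CN,EPEP}.

Computing these kernels is expensive, which has motivated their approximation by neural operators \cite{KBS}. For prescribed-time control with a coefficient $\lambda(x,t)$, Lyu, Biccari and Wang \cite{LBW} propose to learn either the map from $\lambda$ to the kernel, or the map from $\lambda$ and the state to the input. In the second case the goal is a small error at the prescribed time. Both designs receive the coefficient and the full state, and are trained on a compact family of plants.

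In this paper we ask how much of this information is necessary. For Gevrey orders below two, a feedback can reach any nonzero terminal tolerance over a bounded family of plants without depending on $\lambda$. Moreover, it can be taken of the form
\begin{equation}\label{eq:law}
U(t)=g(t)\,v(0,t),
\end{equation}
where the input acts at $x=1$. This controller reads one value, at the end opposite to the actuator, and has no internal state.

\subsection{Memoryless output feedback for unknown plants}

Stabilization by a time-varying memoryless output gain is the subject of Brockett's problem \cite{Brockett}. For known finite-dimensional plants, see \cite{MA}, and also \cite{AW} and \cite{ZF}, which use sampling and delays, respectively. Time dependence is essential in \eqref{eq:law}. Indeed, for constant $\lambda$ and $g$ and a Neumann condition at $x=0$, the closed-loop eigenvalues are $\lambda+\zeta^2$ with $\cosh\zeta=g$. Some root has $|\operatorname{Im}\zeta|\le\pi$, so no constant gain stabilizes when $\lambda>\pi^2$.

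Unknown plants are usually handled by nonlinear dynamic controllers. Examples are the universal stabilizers of \cite{Nussbaum,Martensson}, adaptive backstepping for time-independent coefficients \cite{SK10}, and the scheme of \cite{FD} for an unknown control coefficient. The gain scheduling of \cite{KEK} allows $\lambda(x,t)$ but measures it. The closest precedents in spirit are the linear periodic controllers of \cite{KPT,Miller}, which have memory and tolerate large uncertainty in finite-dimensional plants. We know of no published result in which a memoryless law stabilizes a parabolic equation with an arbitrarily large unknown coefficient $\lambda(x,t)$.

Our construction uses the rod as the memory of the controller. An impulse applied at $x=1$ is felt at $x=0$, a short time $\sigma$ later, with size about $e^{-1/(4\sigma)}$. The free response is much larger. However, it is Gevrey of order below two, so a suitable combination of its samples is much smaller still. The gain can therefore recover the impulse and apply it again. To first order in $\sigma$, the unknown coefficient affects this transmission only through its spatial mean, and a scalar change of variables removes that effect. In this way \eqref{eq:law} imitates feedback that uses arbitrarily many derivatives of the output.

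We then imitate the operation that would annihilate the state of the plain heat equation. On the true plant it leaves a Volterra operator, and long products of such operators are small. Backstepping kernels serve only to prove this fact; the controller never uses them.

Several ingredients are known. We use the power series of the flatness method \cite{LMR} and the successive approximations of \cite{Colton,VTC,MK}. Enlarging a set of available actions by limits follows the saturation idea of \cite{JK}. Polynomial approximation of the inverse of an unknown actuator gain appears in \cite{Miller}.

\subsection{Contributions and organization}

All results concern known constant diffusivity, a nonnegative Robin parameter, and coefficients that are continuous in space and uniformly Gevrey of order below two in time.
\begin{itemize}
\item Given bounds on the data, a time $\tau>0$ and $\varepsilon>0$, one smooth gain gives $\|v(\tau)\|\le\varepsilon\|v(0)\|$ for all plants within these bounds and all initial states (Theorem~\ref{th:contraction}). The sign of the actuator gain may be unknown.
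\item With no bounds given, one gain stabilizes every plant faster than any exponential. Another gives convergence at a prescribed time outside an arbitrarily thin set of times (Theorem~\ref{th:universal}).
\item For every gain, exact prescribed-time convergence fails for almost every value of the actuator gain (Theorem~\ref{th:obstruction}). Hence the exceptional set of times is unavoidable.
\end{itemize}

Section~\ref{sec:problem} describes the plants and their open-loop response. Section~\ref{sec:approx} shows which feedback actions a scalar gain can approximate. Section~\ref{sec:stab} proves the stabilization results, and Section~\ref{sec:exact} the obstruction. Section~\ref{sec:concl} lists open problems.

\textbf{Notation:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and scalar product of $L^2(0,1)$, and $\|\cdot\|$ also denotes the operator norm. The operator $f_1\otimes f_2$ maps $u$ to $\langle f_2,u\rangle f_1$. The constant $C$ may change from line to line.

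\section{Problem formulation}\label{sec:problem}

We consider
\begin{equation}\label{eq:plant}
\begin{cases}
v_t=v_{xx}+\lambda(x,t)v, & x\in(0,1),\\
v_x(0,t)=q\,v(0,t),\\
v(1,t)=\beta\,U(t),
\end{cases}
\qquad y(t)=v(0,t),
\end{equation}
with initial datum $v_0\in L^2(0,1)$. A known constant diffusivity is reduced to one by rescaling time. The model of \cite{LBW} has actuator gain $\beta=1$.

\begin{definition}
Let $J$ be an interval, $1\le\alpha<2$ and $M\ge1$. We denote by $\cP(\alpha,M;J)$ the set of plants $(\lambda,q,\beta)$ with $\lambda\in C^\infty(J;C[0,1])$ and
\[
\sup_{[0,1]\times J}|\partial_t^n\lambda|\le M^{n+1}(n!)^\alpha\quad(n\ge0),\qquad 0\le q\le M,\qquad M^{-1}\le|\beta|\le M.
\]
A plant is admissible on $J$ if it belongs to one of these sets.
\end{definition}

Let $S(t,s)$ be the evolution operator for $U=0$, and $\mathcal G(x,t;z,s)$ its kernel. For $s<t$, set
\[
\bb(t,s)=-\partial_z\mathcal G(\cdot,t;1,s),\qquad \cc(t,s)=\mathcal G(0,t;\cdot,s),\qquad h(t,s)=-\partial_z\mathcal G(0,t;1,s).
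\]
Thus $\bb$ and $h$ are the responses of the state and of the output to a unit boundary impulse. The solution of \eqref{eq:plant} satisfies
\begin{align}
v(t)&=S(t,s)v(s)+\beta\int_s^t\bb(t,r)U(r)\,dr,\label{eq:v}\\
y(t)&=\langle\cc(t,s),v(s)\rangle+\beta\int_s^th(t,r)U(r)\,dr.\label{eq:y}
\end{align}
For $s<r<t$ we have
\begin{equation}\label{eq:comp}
S(t,r)\bb(r,s)=\bb(t,s),\quad S(r,s)^*\cc(t,r)=\cc(t,s),\quad \langle\cc(t,r),\bb(r,s)\rangle=h(t,s).
\end{equation}
In the rest of this section $J$ is bounded, and all constants and remainders are uniform over $\cP(\alpha,M;J)$.

\begin{lemma}\label{lem:gevrey}
Let $\sigma=t-s>0$, and let $\partial^n$ be any derivative of order $n\ge0$ in $(t,s)$. Then
\[
\sigma^{3/4}\|\partial^n\bb\|+\sigma^{1/4}\|\partial^n\cc\|+\sigma|\partial^nh|\le C^{n+1}(n!)^\alpha\sigma^{-n}.
\]
\end{lemma}

\begin{proof}
Write $S_0,\bb_0,\cc_0,h_0$ for the objects with $\lambda=0$; they depend on $(t,s)$ only through $\sigma$. In that case the eigenvalues are $-\nu_j^2$, with $(j-\frac12)\pi\le\nu_j<j\pi$. The normalized eigenfunctions satisfy $|\phi_j(0)|\le\sqrt2$ and $|\phi_j'(1)|\le\sqrt2\,\nu_j$. Hence $S_0,\bb_0,\cc_0,h_0$ are holomorphic in $|\arg\sigma|<\pi/4$, where they are bounded by $1$, $C|\sigma|^{-3/4}$, $C|\sigma|^{-1/4}$ and $C|\sigma|^{-1}$, respectively.

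Iterating Duhamel's formula gives, with $\lambda_l=\lambda(\cdot,s+\sigma u_l)$,
\begin{multline}\label{eq:dyson}
h(t,s)=h_0(\sigma)+\sum_{m\ge1}\sigma^m\int_{0<u_1<\dots<u_m<1}\big\langle\cc_0(\sigma(1-u_m)),\\
\lambda_mS_0(\sigma(u_m-u_{m-1}))\lambda_{m-1}\cdots\lambda_1\bb_0(\sigma u_1)\big\rangle\,du.
\end{multline}
At a fixed point $(t,s)$ define
\[
[f]=\sum_{i,j\ge0}\frac{(\eta\sigma)^{i+j}}{(i!\,j!)^\alpha}\,\|\partial_t^i\partial_s^jf\|.
\]
This quantity is submultiplicative by Leibniz's rule. Take $\eta>0$ small, depending only on $M$ and $|J|$. Then $[\lambda_l]\le C$ and $[\sigma]\le C\sigma$. By Cauchy's estimates, each remaining factor in \eqref{eq:dyson} has $[\,\cdot\,]$ at most $C$ times the bound given above for its size. The integral of $u_1^{-3/4}(1-u_m)^{-1/4}$ over the simplex equals $\Gamma(\frac14)\Gamma(\frac34)/(m-1)!$. Summing over $m$, we get $[h]\le C/\sigma$.

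The series for $\bb$ and $\cc$ have the same form, with one end factor replaced by $S_0$. They give $[\bb]\le C\sigma^{-3/4}$ and $[\cc]\le C\sigma^{-1/4}$.
\end{proof}

The next lemma shows how little the short-time response depends on the plant.

\begin{lemma}\label{lem:short}
Set
\[
h_*(\sigma)=\pi^{-1/2}\sigma^{-3/2}e^{-1/(4\sigma)},\qquad a(s)=\int_0^1\lambda(x,s)\,dx-2q.
\]
Then
\begin{equation}\label{eq:short}
h(s+\sigma,s)=h_*(\sigma)\big(1+\sigma a(s)+o(\sigma)\big)\quad\text{as }\sigma\to0.
\end{equation}
Moreover, for every $n\ge0$,
\begin{equation}\label{eq:flat}
|\partial^nh(t,s)|\le C_n\,e^{-1/(12(t-s))}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $S_0$ preserves positivity, and $\bb_0,\cc_0\ge0$. By \eqref{eq:comp}, the $m$-th term of \eqref{eq:dyson} is therefore bounded by $(M\sigma)^mh_0(\sigma)/m!$. Since $\lambda$ is Lipschitz in time,
\[
h(s+\sigma,s)=h_0(\sigma)\Big(1+\sigma\int_0^1\lambda(x,s)p_\sigma(x)\,dx+O(\sigma^2)\Big),
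\]
where $p_\sigma$ is the probability density
\[
p_\sigma(x)=\frac1{\sigma h_0(\sigma)}\int_0^\sigma\cc_0(\sigma-r)(x)\,\bb_0(r)(x)\,dr.
\]

Let $\phi(x)=\cosh\zeta x+q\zeta^{-1}\sinh\zeta x$. The Laplace transforms of $h_0$, $\bb_0$ and $\cc_0$ at the point $\zeta^2$ are
\[
\frac1{\phi(1)},\qquad\frac{\phi(x)}{\phi(1)},\qquad\frac{\sinh\zeta(1-x)}{\zeta\,\phi(1)}.
\]
Their poles lie where $\zeta^2<0$, so we may invert along $\zeta=1/(2\sigma)+i\xi$, $\xi\in\mathbb R$. A transform written as $\zeta^{-1}e^{-\zeta}R(\zeta)$ then has inverse
\[
\frac1\pi\,e^{-1/(4\sigma)}\int_{\mathbb R}e^{-\sigma\xi^2}R(\zeta)\,d\xi.
\]
For $h_0$ we have $R=2\zeta-2q+O(\sigma)+O(|\zeta|e^{-1/\sigma})$, so
\[
h_0(\sigma)=h_*(\sigma)\big(1-2q\sigma+O(\sigma^2)\big).
\]
For the convolution in $p_\sigma(x)$, with $0<x<1$ fixed, $R=1+o(1)$ uniformly in $\xi$ and $q$. The convolution is thus $\sigma h_*(\sigma)(1+o(1))$, and $p_\sigma(x)\to1$. By dominated convergence, $\int|p_\sigma-1|=2\int(1-p_\sigma)_+\to0$, uniformly in $q$. This proves \eqref{eq:short}.

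In particular, $|h(t,s)|\le Ce^{-1/(5\sigma)}$. Rescale the square $[t-\sigma/4,t]\times[s,s+\sigma/4]$ to unit size, and apply the interpolation inequality $\|f\|_{C^n}\le C_n\|f\|_{C^0}^{1/2}\|f\|_{C^{2n}}^{1/2}$. Lemma~\ref{lem:gevrey} gives $|\partial^nh|\le C_n\sigma^{-n-1/2}e^{-1/(10\sigma)}$, which implies \eqref{eq:flat}.
\end{proof}

For a locally bounded gain $g$, equation \eqref{eq:y} with $U=gy$ is a Volterra equation with a locally bounded kernel. It determines $y$, and \eqref{eq:v} then determines $v$. We denote the closed-loop evolution operator by $\Phi^g(t,s)$. For fixed $g$, it is bounded on compact time intervals, uniformly over $\cP(\alpha,M;J)$. By \eqref{eq:dyson} and its analogues, it depends continuously on $\lambda$ in the supremum norm.

The last lemma of this section is the backstepping transformation onto the plain heat equation. We include the standard argument \cite{Colton,VTC,MK} because we need a uniform bound.

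\begin{lemma}\label{lem:kernel}
Suppose that $\lambda$ is also smooth in $(x,t)$. There are kernels $k_0,k_1$, bounded by a constant depending only on $\alpha$ and $M$, with the following property. Let $v$ be a classical solution of $v_t=v_{xx}+\lambda v$ for $x\in[0,1]$ and $t$ in an open subinterval of $J$. Assume one of the following:
\begin{itemize}
\item $\iota=0$, $v_x(0,\cdot)=qv(0,\cdot)$, and $\varphi=v(0,\cdot)$;
\item $\iota=1$, $v(0,\cdot)=0$, and $\varphi=v_x(0,\cdot)$.
\end{itemize}
If $\varphi$ is locally Gevrey of order $\alpha$, then
\begin{equation}\label{eq:back}
\sum_{j\ge0}\varphi^{(j)}(t)\frac{x^{2j+\iota}}{(2j+\iota)!}=v(x,t)-\int_0^xk_\iota(x,z,t)v(z,t)\,dz.
\end{equation}
\end{lemma}

\begin{proof}
Let $\iota=0$, write $k=k_0$, and call $w$ the right-hand side of \eqref{eq:back}. Integration by parts shows that $w_t=w_{xx}$ and $w_x(0,t)=0$, provided that
\[
k_{xx}-k_{zz}=f:=k_t+\lambda(z,t)k,\quad k_z(x,0,t)=qk(x,0,t),\quad k(x,x,t)=q-\tfrac12\int_0^x\lambda(z,t)\,dz.
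\]
Use the variables $\xi=(x+z)/2$, $\eta=(x-z)/2$, and omit $t$. These conditions follow from
\begin{align*}
k(\xi,\eta)&=\ell(\eta)-\frac12\int_\eta^\xi\lambda(\xi')\,d\xi'+\int_\eta^\xi\!\int_0^\eta f(\xi',\eta')\,d\eta'd\xi',\\
\ell(\eta)&=qe^{-2q\eta}+\int_0^\eta e^{-2q(\eta-\xi')}\Big(2\int_0^{\xi'}f(\xi',\eta')\,d\eta'-\lambda(\xi')\Big)d\xi'.
\end{align*}
For $\iota=1$ we take $\ell=0$ instead, which gives $k(x,0,t)=0$ and again $w_t=w_{xx}$.

In both cases the equation reads $k=k^{(0)}+\mathcal I(\partial_t+\lambda)k$. Here $\mathcal I$ integrates over a subset of $[0,\xi]\times[0,\eta]$, with a weight that is bounded by $2$ and independent of $t$. Put $k^{(n+1)}=\mathcal I(\partial_t+\lambda)k^{(n)}$. Leibniz's rule and the inequality
\[
\sum_{i=0}^j\binom ji(i!)^\alpha((n+j-i)!)^\alpha\le((n+j+1)!)^\alpha
\]
give, by induction on $n$,
\[
|\partial_t^jk^{(n)}|\le C^{n+1}M^j((n+j)!)^\alpha\frac{(\xi\eta)^n}{(n!)^2}.
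\]
Since $\alpha<2$, the series $k=\sum_nk^{(n)}$ converges uniformly with all its time derivatives, and obeys the stated bound. The integral equation shows that $k$ is $C^2$ in space.

The even extension of $w$ if $\iota=0$, or its odd extension if $\iota=1$, solves the heat equation for $|x|<1$. It is therefore analytic in $x$. Its Taylor series at $0$ is the left-hand side of \eqref{eq:back}, which is entire because $\alpha<2$. Hence the two sides agree.
\end{proof}

\section{Approximation of differential feedback by a scalar gain}\label{sec:approx}

Fix $\alpha$, $M$ and $\tau>0$. Let $\cQ$ be the set of plants in $\cP(\alpha,M;[0,\tau])$ for which $\lambda$ is smooth in $(x,t)$ and the function $a$ of Lemma~\ref{lem:short} vanishes. The general case will be reduced to this one. In this section all limits are uniform over $\cQ$, and limits of operators are taken in operator norm.

For $0\le s<t\le\tau$, let $\cR(t,s)$ be the set of operator families, indexed by $\cQ$, that are limits of $\Phi^{g_n}(t,s)$ for some gains $g_n\in C_c^\infty(s,t)$. The gains must be the same for all plants. This set is closed, and each of its families is bounded. Concatenating gains therefore gives
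\begin{equation}\label{eq:concat}
\cR(t,r)\,\cR(r,s)\subset\cR(t,s).
\end{equation}

\begin{definition}
A symbol is a polynomial $P=\sum f_{ij}(\beta)X^iY^j$ whose coefficients are real continuous functions on $\{M^{-1}\le|\beta|\le M\}$. For $s<r<t$, set
\[
P[t,r,s]=\sum f_{ij}(\beta)\,\partial_r^i\bb(t,r)\otimes\partial_r^j\cc(r,s).
\]
We say that $P$ is realizable if $S(t,s)+\kappa P[t,r,s]\in\cR(t,s)$ for all $\kappa\in\mathbb R$ and all $0\le s<r<t\le\tau$.
\end{definition}

The monomial $X^iY^j$ reads $y^{(j)}(r)$ and applies it at the boundary, multiplied by $(-1)^i\delta_r^{(i)}$. By \eqref{eq:concat}, we may apply finitely many realizable symbols at distinct times and remain in $\cR(t,s)$. The resulting operator is computed with \eqref{eq:comp}.

\begin{lemma}\label{lem:linear}
The symbol $\beta$ is realizable. The realizable symbols form a vector space that is stable under multiplication by $X+Y$. The realizable symbols of degree zero are closed under uniform limits.
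\end{lemma}

\begin{proof}
Let $g$ be $\kappa$ times a smooth probability density concentrating at $r$. By \eqref{eq:y} and \eqref{eq:flat}, on the support of $g$ we have $y=\langle\cc(r,s),v(s)\rangle+o(1)\|v(s)\|$. By \eqref{eq:v}, $\Phi^g(t,s)$ tends to $S(t,s)+\kappa\beta\,\bb(t,r)\otimes\cc(r,s)$.

Let $P$ and $Q$ be realizable. Apply $\kappa_1P$ at time $r$ and $\kappa_2Q$ at time $r+\sigma$. The cross term in the product contains a derivative of $h(r+\sigma,r)$. By \eqref{eq:flat}, the result is
\[
S(t,s)+\kappa_1P[t,r,s]+\kappa_2Q[t,r+\sigma,s]+O\big(|\kappa_1\kappa_2|e^{-1/(12\sigma)}\big).
\]
Let $\sigma\to0$. The choice $\kappa_1=\kappa_2=\kappa$ realizes $P+Q$. The choice $Q=P$, $\kappa_2=-\kappa_1=\kappa/\sigma$ realizes $(X+Y)P$. The last assertion holds because $\cR(t,s)$ is closed.
\end{proof}

These operations differentiate only the product $\bb\otimes\cc$. To differentiate its factors separately, we send an impulse through the rod and apply it again when it reaches the sensor.

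\begin{lemma}\label{lem:relay}
Suppose that $f_1(\beta)Y^j$ and $f_2(\beta)$ are realizable. Fix $s<r<t$, and let $\kappa_1,\kappa_2$ be real functions of $\sigma$ that are $O(1/\sigma)$. Then, as $\sigma\to0$, the set $\cR(t,s)$ contains a family of the form
\begin{equation}\label{eq:relay}
S(t,s)+\kappa_1f_1\Big(\bb(t,r)+\kappa_2f_2\,\frac{h(r+\sigma,r)}{h_*(\sigma)}\,\bb(t,r+\sigma)\Big)\otimes\partial_r^j\cc(r,s)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
\Lambda=e^{1/(4\sigma)},\qquad d=\big\lfloor\sigma^{-1}(\log(1/\sigma))^{-1/2}\big\rfloor.
\]
Note that both $C^d$ and $1/\sigma$ are $\Lambda^{o(1)}$. Let $r_1<\dots<r_d$ be equally spaced from $r+2\sigma/3$ to $r+3\sigma/4$, and let $r_{d+1}=r+\sigma$. Let $\ell_1,\dots,\ell_d$ be the Lagrange basis for the first $d$ nodes. Put $\gamma_l=-\ell_l(r_{d+1})$ for $l\le d$, and $\gamma_{d+1}=1$. The Lagrange formula gives
\[
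\sum_{l\le d}|\gamma_l|\le\sum_{l\le d}\frac{(4(d-1))^{d-1}}{(l-1)!\,(d-l)!}\le(8e)^d.
\]

These weights nearly annihilate the free response. Indeed, by Lemma~\ref{lem:gevrey}, $F(\rho)=\bb(t,\rho)\otimes\cc(\rho,s)$ satisfies $\|F^{(d)}\|\le C^{d+1}(d!)^\alpha$ near $r$. The interpolation error formula and $d\le1/\sigma$ yield
\begin{equation}\label{eq:cancel}
\Big\|\sum_{l=1}^{d+1}\gamma_lF(r_l)\Big\|\le\frac{\sigma^d}{d!}\sup\|F^{(d)}\|\le C(C\sigma^{2-\alpha})^d\le\Lambda^{-2}
\end{equation}
for small $\sigma$. The last step uses $\alpha<2$ and $\sigma d\log(1/\sigma)\to\infty$.

Now apply $\kappa_1f_1Y^j$ at time $r$. At each time $r_l$ apply the symbol
\[
w_l=\frac{\kappa_2\gamma_l}{h_*(\sigma)}\,f_2,\qquad\text{so that}\quad\sum_l|w_l|\le\Lambda^{1+o(1)}.
\]
Take an initial state $u$ with $\|u\|\le1$. The first impulse has size $m=\kappa_1f_1\langle\partial_r^j\cc(r,s),u\rangle=O(1/\sigma)$. By \eqref{eq:comp}, the final state is
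\begin{equation}\label{eq:final}
S(t,s)u+m\,\bb(t,r)+\sum_{l=1}^{d+1}w_l\,y_l\,\bb(t,r_l),
\end{equation}
where
\begin{equation}\label{eq:samples}
y_l=\langle\cc(r_l,s),u\rangle+m\,h(r_l,r)+\sum_{l'<l}h(r_l,r_{l'})\,w_{l'}\,y_{l'}.
\end{equation}
Since $r_l-r_{l'}\le\sigma/3$ and $h_*$ is increasing near zero, \eqref{eq:short} gives $|h(r_l,r_{l'})|\le\Lambda^{-3+o(1)}$. Hence $\max_l|y_l|=O(1)$, and the last sum in \eqref{eq:samples} is bounded by $\Lambda^{-2+o(1)}$.

Insert the three terms of \eqref{eq:samples} into \eqref{eq:final}. The first contributes at most $\Lambda^{-1+o(1)}$, by \eqref{eq:cancel}. The third also contributes at most $\Lambda^{-1+o(1)}$. In the second, $|h(r_l,r)|\le\Lambda^{-4/3+o(1)}$ for $l\le d$, so these indices contribute at most $\Lambda^{-1/3+o(1)}$. Only $w_{d+1}\,m\,h(r+\sigma,r)\,\bb(t,r+\sigma)$ remains, and this gives \eqref{eq:relay}.
\end{proof}

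\begin{theorem}\label{th:approx}
On the family $\cQ$, every polynomial in $X$ and $Y$ with constant real coefficients is realizable.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:relay} take $j=0$, $\kappa_1=\sigma$ and $\kappa_2=\kappa/\sigma$. Letting $\sigma\to0$ shows that $f_1f_2$ is realizable. So the realizable symbols of degree zero form a closed algebra. It contains the function $\beta$, which separates points and vanishes nowhere. By the Stone--Weierstrass theorem, it contains the constant $1$.

Suppose that $Y^j$ is realizable. Take $f_1=f_2=1$, $\kappa_1=-\kappa/\sigma$ and $\kappa_2=-1$ in Lemma~\ref{lem:relay}. Since $a=0$, \eqref{eq:short} gives $h(r+\sigma,r)/h_*(\sigma)=1+o(\sigma)$. Thus \eqref{eq:relay} tends to
\[
S(t,s)+\kappa\,\partial_r\bb(t,r)\otimes\partial_r^j\cc(r,s).
\]
Hence $XY^j$ is realizable, and so is $Y^{j+1}=(X+Y)Y^j-XY^j$. By induction and Lemma~\ref{lem:linear}, all the polynomials $(X+Y)^iY^j$ are realizable. They span $\mathbb R[X,Y]$.
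\end{proof}

\section{Stability analysis under a gain independent of $(\lambda,q,\beta)$}\label{sec:stab}

We can now prove the main result.

\begin{theorem}\label{th:contraction}
Let $1\le\alpha<2$, $M\ge1$, $\tau>0$ and $\varepsilon>0$. There is $g\in C_c^\infty(0,\tau)$ such that, for every plant in $\cP(\alpha,M;[0,\tau])$ and every $v_0\in L^2(0,1)$, the solution of \eqref{eq:plant} under \eqref{eq:law} satisfies
\[
\|v(\tau)\|\le\varepsilon\|v_0\|.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to $\cQ$.} The Bernstein polynomials of $\lambda$ in $x$ obey the same bounds as $\lambda$ and converge to it uniformly. Since $\Phi^g$ is continuous in $\lambda$, we may assume that $\lambda$ is smooth.

Because \eqref{eq:law} is linear and memoryless, $v\exp(-\int_0^ta)$ solves the closed-loop system with the same $g$ and with coefficient $\lambda-a$. This new plant belongs to $\cP(\alpha,4M;[0,\tau])$, and its own function $a$ is zero. Also $|a|\le3M$. It is therefore enough to prove the theorem on $\cQ$, for all $M$ and $\varepsilon$.

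\emph{Step 2: realization of a Volterra operator.} Consider the series
\[
P=-\sum_{i,j\ge0}\frac{(-1)^iX^iY^j}{(2i+2j+2)!}.
\]
Fix $s<r<t$. By Lemma~\ref{lem:gevrey} and $\alpha<2$, the series $P[t,r,s]$ converges in norm, uniformly over $\cQ$. Theorem~\ref{th:approx} applies to its partial sums, so $S(t,s)+P[t,r,s]\in\cR(t,s)$.

To identify this operator, take $u,u'\in L^2(0,1)$. For $s<\rho<t$, put $v(\rho)=S(\rho,s)u$ and $p(\rho)=S(t,\rho)^*u'$. Their boundary values
\[
y(\rho)=v(0,\rho)=\langle\cc(\rho,s),u\rangle,\qquad\psi(\rho)=-p_x(1,\rho)=\langle\bb(t,\rho),u'\rangle
\]
are locally Gevrey of order $\alpha$. Define
\[
\hat v(x)=\sum_{j\ge0}y^{(j)}(r)\frac{x^{2j}}{(2j)!},\qquad\hat p(x)=\sum_{i\ge0}(-1)^i\psi^{(i)}(r)\frac{(1-x)^{2i+1}}{(2i+1)!}.
\]
Euler's beta integral gives $\langle u',P[t,r,s]u\rangle=-\langle\hat p,\hat v\rangle$.

Lemma~\ref{lem:kernel} with $\iota=0$ gives $\hat v=(I-K_0)v(r)$, where $K_0$ integrates over $(0,x)$. The function $p(1-x,\tau-\rho)$ solves a forward equation whose coefficient obeys the same bounds, and it vanishes at $x=0$. The case $\iota=1$ therefore gives $\hat p=(I-K_1)p(r)$, where $K_1$ integrates over $(x,1)$. Consequently
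\begin{equation}\label{eq:volterra}
S(t,s)+P[t,r,s]=S(t,r)V(r)S(r,s),\qquad V(r)=K_0+K_1^*-K_1^*K_0.
\end{equation}
Both $K_0$ and $K_1^*$ integrate over $(0,x)$. Hence
\[
|V(r)u|(x)\le C_V\int_0^x|u(z)|\,dz,
\]
where $C_V>0$ depends only on $\alpha$ and $M$.

\emph{Step 3: iteration.} Let $\nu=2C_V$ and $\|u\|_\nu=\|e^{-\nu x}u\|$. Young's convolution inequality gives $\|V(r)u\|_\nu\le\frac12\|u\|_\nu$. For a solution with $U=0$,
\[
\frac12\frac d{dt}\|v\|_\nu^2=-qv(0,t)^2+\int_0^1e^{-2\nu x}\big(-v_x^2+2\nu vv_x+\lambda v^2\big)dx\le(\nu^2+M)\|v\|_\nu^2.
\]
Split $[0,\tau]$ into $n$ intervals and use \eqref{eq:volterra} on each. By \eqref{eq:concat}, the set $\cR(\tau,0)$ contains a family whose norm on $L^2(0,1)$ is at most
\[
e^{\nu}\,e^{(\nu^2+M)\tau}\,2^{-n}.
\]
Choose $n$ so that this is at most $\varepsilon/2$. By the definition of $\cR(\tau,0)$, some $g\in C_c^\infty(0,\tau)$ satisfies $\|\Phi^g(\tau,0)\|\le\varepsilon$ on all of $\cQ$.
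\end{proof}

Repeating this gain periodically gives any chosen exponential rate on $\cP(\alpha,M;[0,\infty))$. Concatenating different gains removes the need to know $\alpha$ and $M$.

\begin{theorem}\label{th:universal}
\textup{(i)} There is $g\in C^\infty[0,\infty)$ with the following property. For every plant admissible on $[0,\infty)$ and every $\mu>0$, there is $C$ such that all solutions under \eqref{eq:law} satisfy
\[
\|v(t)\|+|U(t)|\le Ce^{-\mu t}\|v_0\|,\qquad t\ge0.
\]
\textup{(ii)} Let $T>0$, let $\omega:[0,T)\to(0,\infty)$ be continuous, and let $E\subset(0,T)$ be any open set with $\sup E=T$. There is $g\in C^\infty[0,T)$, vanishing outside $E$, with the following property. For every plant admissible on $[0,T)$, there is $C$ such that all solutions under \eqref{eq:law} satisfy
\[
\|v(t)\|\le C\omega(t)\|v_0\|,\qquad t\in[0,T)\setminus E.
\]
\end{theorem}

\begin{proof}
Let $\cP_k$ be the class with $\alpha=2-1/k$ and $M=k$. These classes increase with $k$, and their union contains every admissible plant. Their definition is invariant under translations of time.

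(i) Theorem~\ref{th:contraction} gives $g_k\in C_c^\infty(0,1)$ with contraction factor $e^{-2k}$ on $\cP_k$. Let $B_k$ be such that, under this gain, $\|v(t)\|+|U(t)|\le B_k\|v(0)\|$ for $t\in[0,1]$ and all plants in $\cP_k$. Choose integers $n_k\ge1$ with $e^{-n_k}B_{k+1}\le1$. Use $g_1$ on $n_1$ consecutive unit intervals, then $g_2$ on $n_2$ intervals, and so on.

Given a plant and $\mu$, take $k_0\ge\mu$ such that the plant lies in $\cP_{k_0}$. From stage $k_0$ on, each unit interval multiplies the norm by at most $e^{-\mu-1}$. If $[n,n+1]$ belongs to a stage $k>k_0$, then
\[
\|v(n)\|\le Ce^{-\mu n}e^{-n_{k-1}}\|v_0\|,
\]
with $C$ independent of $n$ and $k$. Multiplying by $B_k$ gives the estimate on $[n,n+1]$. The finitely many earlier intervals only affect $C$.

(ii) Choose intervals $[s_k,t_k]\subset E$ with $s_k<t_k<s_{k+1}$ and $s_k\to T$. On $[s_k,t_k]$ use the gain of Theorem~\ref{th:contraction} for $\cP_k$, with factor $\varepsilon_k=\min\{1,\min_{[t_k,s_{k+1}]}\omega\}$. Put $g=0$ elsewhere. For a plant in $\cP_{k_0}$, $k\ge k_0$ and $t\in[t_k,s_{k+1}]$, we get
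\[
\|v(t)\|\le e^{k_0T}\varepsilon_k\|v(s_{k_0})\|\le C\omega(t)\|v_0\|.
\]
On $[0,s_{k_0}]$ the evolution operator is bounded and $\omega$ is bounded below.
\end{proof}

\begin{remark}
Adding a function $a_0(t)$ to $\lambda$ multiplies every closed-loop solution by $\exp\int_0^ta_0$. The coefficients simulated in \cite{LBW} are continuous functions of $x$ plus $T/(T-t)^2$. With $\omega(t)=e^{-2T/(T-t)}$, the single gain of part \textup{(ii)} therefore drives all of these plants to zero as $t\to T$ outside $E$.
\end{remark}

\section{An obstruction to exact prescribed-time convergence}\label{sec:exact}

The set $E$ in Theorem~\ref{th:universal} may be as thin as we wish near $T$. We now show that convergence along all times is impossible, even when $\beta$ is the only unknown and is confined to a short interval.

\begin{theorem}\label{th:obstruction}
Let $(\lambda,q,1)$ be admissible on $[0,T)$, let $g\in L^\infty_{\mathrm{loc}}[0,T)$, and let $v_0\in L^2(0,1)$ be nonnegative and nonzero. Denote by $v_\beta$ the solution of \eqref{eq:plant} under \eqref{eq:law}. Then
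\[
\big\{\beta\in\mathbb R:\ \lim_{t\to T}\|v_\beta(t)\|=0\big\}
\]
has Lebesgue measure zero.
\end{theorem}

The output is close to a polynomial in $\beta$ whose degree is controlled by the past size of $g$. So it cannot be too small on a set of positive measure. Since the states stay bounded, this in turn limits the present size of $g$.

\begin{proof}
The set is Borel, by continuity in $(\beta,t)$. Suppose that it has positive measure. Then, for some $n$, it has a subset $B$ of positive measure on which
\[
1/n\le|\beta|\le n,\qquad\sup_{t<T}\|v_\beta(t)\|\le n.
\]
Constants below do not depend on $t$ or on $\beta\in B$. Let $y_\beta$ be the output, and set
\[
G(t)=\int_0^tg,\qquad L(t)=\log\Big(e+\sup_{[0,t]}|G|\Big),\qquad A(t)=1+\int_0^tL^2.
\]

\emph{Step 1: an upper bound for the output.} Take a smooth $\chi$ that vanishes near $0$, with $\chi(1)=0$ and $\chi'(1)=-1$. Then
\[
\frac d{dt}\langle v_\beta,\chi\rangle=\langle v_\beta,\chi''+\lambda\chi\rangle+\beta gy_\beta.
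\]
Hence $W_\beta(t)=\int_0^tgy_\beta$ satisfies $|W_\beta|\le C$. Integrating by parts in \eqref{eq:y},
\[
y_\beta(t)=y_0(t)-\beta\int_0^t\partial_sh(t,s)W_\beta(s)\,ds.
\]
By Lemma~\ref{lem:gevrey} and \eqref{eq:flat}, $|y_\beta'|\le C$ on $[T/2,T)$.

Local energy estimates bound $v_\beta(t)$ in $H^1(0,1/2)$ for these times. So $\|v_\beta(t)\|\to0$ implies $y_\beta(t)\to0$, and
\begin{equation}\label{eq:upper}
\sup_{\beta\in B}|y_\beta(t)|\le C(T-t),\qquad T/2\le t<T.
\end{equation}

\emph{Step 2: expansion in $\beta$.} Iterating \eqref{eq:y} gives $y_\beta=\sum_{m\ge0}\beta^mZ_m$, where $Z_0=y_0$ and
\[
Z_{m+1}(t)=\int_0^th(t,s)g(s)Z_m(s)\,ds=-\int_0^tG(s)\,\partial_s\big(h(t,s)Z_m(s)\big)\,ds.
\]
There is no boundary term at zero, because $G(s)=O(s)$ and $Z_m(s)=O(s^{-1/4})$ there. By \eqref{eq:flat},
\[
\big(|Z_{m+1}|+|Z_{m+1}'|\big)(t)\le C\int_0^te^{-1/(12(t-s))}|G(s)|\big(|Z_m|+|Z_m'|\big)(s)\,ds.
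\]
Lemma~\ref{lem:gevrey} also gives $|G|(|Z_0|+|Z_0'|)\le Cs^{-1/4}e^{L(s)}$. Therefore, for $m\ge1$,
\[
|Z_m(t)|\le C^m\int_{0<t_1<\dots<t_m<t}t_1^{-1/4}\exp\Big(\sum_{l=1}^m\Big(L(t_l)-\frac1{12d_l}\Big)\Big)\,dt_1\cdots dt_m,
\]
where $d_l=t_{l+1}-t_l$ and $t_{m+1}=t$. We have $L(t_l)\le1/(24d_l)+6d_lL(t_l)^2$. Since $L$ is nondecreasing, $\sum d_lL(t_l)^2\le A(t)$. By the Cauchy--Schwarz inequality, $\sum1/d_l\ge m^2/T$. Thus
\begin{equation}\label{eq:coeff}
|Z_m(t)|\le C^m\exp\Big(6A(t)-\frac{m^2}{24T}\Big).
\end{equation}

\emph{Step 3: a lower bound for the output.} The Remez inequality \cite[Section 5.1]{BE} implies that every real polynomial $Q$ of degree at most $N$ satisfies
\[
\sup_{[-n,n]}|Q|\le(8n/|B|)^N\sup_B|Q|.
\]
Apply it to $Q(\beta)=\sum_{m\le N}\beta^mZ_m(t)$, with $N=\lceil C_1\sqrt{A(t)}\rceil$. By comparison with the equation with coefficient $-\sup|\lambda|$ and the strong maximum principle, $Q(0)=y_0(t)\ge c_0>0$ on $[T/2,T)$. If $C_1$ is large, \eqref{eq:coeff} gives $|y_\beta(t)-Q(\beta)|\le e^{-N^2/(48T)}$ for $|\beta|\le n$. Increasing $C_1$ if necessary, we obtain
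\begin{equation}\label{eq:lower}
\sup_{\beta\in B}|y_\beta(t)|\ge c_0\Big(\frac{|B|}{8n}\Big)^N-e^{-N^2/(48T)}>\delta(t):=e^{-C_2\sqrt{A(t)}}
\end{equation}
on $[T/2,T)$, for some constant $C_2>0$.

\emph{Step 4: a bound for the gain.} Fix $t\in[T/2,T)$ and put $\delta=\delta(t)$. For each $s\in[T/2,t]$, \eqref{eq:lower} gives $\beta\in B$ with $|y_\beta(s)|>\delta$. By Step 1, there is $c_1>0$ such that $|y_\beta|\ge\delta/2$ on $[s,s']$ whenever $s\le s'\le\min\{t,s+c_1\delta\}$. Integrating by parts,
\[
|G(s')-G(s)|=\Big|\int_s^{s'}\frac{W_\beta'}{y_\beta}\Big|\le\frac C\delta+\frac{C(s'-s)}{\delta^2}\le\frac C\delta.
\]
At most $C/\delta$ such intervals cover $[T/2,t]$. Hence $\sup_{[0,t]}|G|\le C\delta^{-2}$, and so $L(t)\le C\sqrt{A(t)}$.

It follows that $A'=L^2\le CA$ on $[T/2,T)$. By Gronwall's lemma $A$ is bounded, so $\delta(t)$ is bounded away from zero. Then \eqref{eq:lower} contradicts \eqref{eq:upper} as $t\to T$.
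\end{proof}

\begin{remark}
The closed loop depends on $\beta$ and $g$ only through their product. Thus, for the law \eqref{eq:law}, almost every constant relative error in the gain rules out exact prescribed-time convergence, however small the error is.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

For known diffusivity and Gevrey order below two, a memoryless scalar gain that does not depend on $(\lambda,q,\beta)$ achieves every exponential rate. On bounded families of plants, such a gain achieves every nonzero tolerance in every prescribed time. No gain of this form gives exact prescribed-time convergence for a set of actuator gains of positive measure. The following questions are not settled here.
\begin{itemize}
\item[1.] \textbf{Size of the gain}: the construction uses nested limits and very large pulses, and is not a practical design. Estimating the least gain and overshoot would quantify the benefit of learning the plant.
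\item[2.] \textbf{Known actuator gain}: Theorem~\ref{th:obstruction} uses uncertainty in $\beta$. Does the obstruction persist when $\beta=1$ and only $\lambda$ is unknown?
\item[3.] \textbf{Wider classes of plants}: the proofs do not cover Gevrey order two, an unknown diffusivity, or several space dimensions.
\end{itemize}

\end{document}
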